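# On the exact modulus of stability of efficient points without a common sharpness constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how continuously a nonempty part of the efficient set can depend on the data of a convex vector optimization problem when no common sharpness constant is assumed. The outcome sets are closed subsets of the unit ball of an infinite-dimensional Banach space, and the ordering cone has a bounded base and nonempty interior. We determine all attainable concave moduli of continuity in Hilbert spaces, in $L_p$ spaces and in every space which is not superreflexive. The modulus $t\log^\beta(1/t)$ is attainable in Hilbert space exactly when $\beta>1/2$, and $t\log(1/t)$ is attainable exactly when the space is superreflexive. The lower bounds hold already for one-parameter Lipschitz families of polytopes. As an application we find the moduli which are valid for bounded linear multicriteria problems, in the sum norm, independently of the number of criteria.

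**Keywords:** vector optimization, sharp solutions, stability, Ekeland's principle, superreflexivity

## 1 Introduction

Let $Y$ be a real Banach space ordered by a closed convex pointed cone $\mathcal K\neq\{0\}$, and let $f$ map a normed space into $Y$. The efficient points of the problem

$$(VOP)_u\qquad \mathcal K-\min f(x)\quad\text{subject to } x\in A(u)$$

depend only on the outcome set $Z(u)=f(A(u))$. They form the set $E(Z(u))$, where

$$E(Z)=\{\alpha\in Z:\ (Z-\alpha)\cap(-\mathcal K)=\{0\}\}.$$

Bednarczuk [7, Theorems 4.1 and 4.2] proved that $E(Z(\cdot))$ is lower and upper Lipschitz, with constants independent of the dimension. She assumes Lipschitz data, the domination property, and sharpness of all solutions of all nearby problems with one constant.

Without a common constant the efficient set can jump. For the segment $Z(u)$ joining $0$ to $(1,-u)$, ordered by $\mathbb R^2_+$, it is a point when $u=0$ and the whole segment when $u>0$. (Thus the upper Lipschitz assertion for linear problems in [7, Theorem 5.2] needs an additional hypothesis.) One may still hope that some nonempty *part* of the efficient set is stable.

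We determine how stable such a part can be, for closed sets $Z$ in the unit ball with $Z+\mathcal K$ convex. For a concave modulus $\omega$ put

$$I_r(\omega)=\int_0^1\Big(\frac{t}{\omega(t)}\Big)^r\frac{dt}{t}.$$

If $\dim Y=\infty$ and $\mathcal K$ has a bounded base and nonempty interior, the answer is as follows.

| Space $Y$ | $\omega$ is attainable iff | $t\log^\beta(1/t)$ is attainable iff |
|---|---|---|
| Hilbert space, or $L_p$ with $1<p\le2$ | $I_2(\omega)<\infty$ | $\beta>1/2$ |
| $L_p$ with $2<p<\infty$ | $I_{p/(p-1)}(\omega)<\infty$ | $\beta>1-1/p$ |
| not superreflexive | $I_1(\omega)<\infty$ | $\beta>1$ |

Earlier quantitative results on efficient points use growth or containment conditions [6, 7], linear constraints with a fixed matrix [11], or uniform Henig efficiency [5]. Approximate solutions of convex scalar problems are Lipschitz stable [3], whereas our points have to be exactly efficient. The closest work known to us is that of Attouch and Riahi [2] on semicontinuity of Ekeland points and cone extremal points. In Hilbert space, the usual quadratic regularization gives the modulus $\sqrt t$.

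It is also known that the convex compact subsets of an infinite-dimensional space have no Lipschitz selector, see [14, 17]. That obstruction concerns single-valued maps. It disappears for set-valued maps unless efficiency is required.

Section 2 contains the definitions and the scalarization facts we need. The lower bounds are proved in Section 3 and matched in Section 4. Section 5 treats linear multicriteria problems.

## 2 Sharp points and attainable moduli

We write $B$ for the closed unit ball of $Y$, $d(y,Z)$ for the distance from $y$ to $Z$, and $d_H$ for the Hausdorff distance. A polytope is the convex hull of a finite set. Let $\mathcal Z$ be the family of nonempty closed sets $Z\subset B$ such that $Z+\mathcal K$ is convex. The convexity requirement holds for $Z=f(A)$ when $A$ is convex and $f$ is $\mathcal K$-convex.

**Definition 2.1** *Let $0<\tau\le1$. A point $\alpha\in Z$ is* sharp with constant $\tau$*, written $\alpha\in E_\tau(Z)$, if*

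$$d(y-\alpha,-\mathcal K)\ge\tau\|y-\alpha\|\quad\text{for all } y\in Z.$$

Clearly $E_\tau(Z)\subset E(Z)$. In the language of [7] these are the global strict efficient points of order 1, or the global sharp solutions when $f$ is the identity.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Then $t/\omega(t)$ is nondecreasing. A formula such as $t\log^\beta(1/t)$ specifies a modulus near $0$.

**Definition 2.2** *An* $\omega$-stable part with constant $L$ *of a family $Z(u)$, where $u$ runs over an interval, is a family of nonempty sets $P(u)\subset E(Z(u))$ such that*

$$d_H(P(u),P(u'))\le L\,\omega(|u-u'|)\quad\text{for all }u,u'.$$

*The modulus $\omega$ is* attainable *if there are $L>0$ and nonempty sets $P(Z)\subset E(Z)$, $Z\in\mathcal Z$, such that*

$$d_H(P(Z),P(Z'))\le L\,\omega(d_H(Z,Z'))\quad\text{for all }Z,Z'\in\mathcal Z.$$

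The cone $\mathcal K$ has a *bounded base* if there are $\ell_0\in Y^*$ with $\|\ell_0\|=1$ and $\gamma_0\in(0,1]$ such that $\ell_0(k)\ge\gamma_0\|k\|$ on $\mathcal K$. For $0<\gamma\le1$ put

$$\Lambda_\gamma=\{\ell\in Y^*:\ \|\ell\|\le1,\ \ \ell(k)\ge\gamma\|k\|\ \text{ for } k\in\mathcal K\}.$$

The following facts are of a standard kind, see e.g. [9]. We prove them with the constants needed later.

**Proposition 2.1**

*(i) If $Z$ is a polytope, then $E(Z)=E_\tau(Z)$ for some $\tau>0$.*

*(ii) Let $\mathcal K$ have a bounded base and let $Z\in\mathcal Z$. Each $\alpha\in E_\tau(Z)$ minimizes some $\ell\in\Lambda_{\gamma_0\tau/2}$ over $Z+\mathcal K$.*

*(iii) Let $Z\in\mathcal Z$, $\ell\in\Lambda_\gamma$ and $x\in Y$. If*

$$\ell(y)\ge\ell(x)+2d(x,Z+\mathcal K)-\tfrac\gamma2\|y-x\|\quad\text{for all }y\in Z,\tag{1}$$

*then $x\in E_{\gamma/4}(Z)$.*

**Proof.** (i) For $\alpha\in E(Z)$ the cone generated by $Z-\alpha$ is finitely generated and meets $-\mathcal K$ only at $0$. Its unit vectors form a compact set, on which $d(\cdot,-\mathcal K)$ is bounded away from zero. Only finitely many such cones occur.

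(ii) The continuous sublinear function $v\mapsto d(v,-\mathcal K)+\tau\ell_0(v)$ is nonnegative on $Z-\alpha$. It is $\mathcal K$-nondecreasing, so it is nonnegative on the convex set $Z+\mathcal K-\alpha$. By the subdifferential sum rule at $0$, there is a linear functional $\ell_1\le d(\cdot,-\mathcal K)$ with $\ell_1+\tau\ell_0\ge0$ on this set. Then $\|\ell_1\|\le1$ and $\ell_1\ge0$ on $\mathcal K$. Take $\ell=(\ell_1+\tau\ell_0)/2$.

(iii) Put $d=d(x,Z+\mathcal K)$. If $x=y+k+w$ with $y\in Z$ and $k\in\mathcal K$, then (1) gives

$$\tfrac\gamma2\|k\|+2d\le\tfrac32\|w\|.$$

Letting $\|w\|\to d$, we get $d=0$ and $k\to0$. Since $Z$ is closed, $x\in Z$. For $v\in Z-x$ and $k\in\mathcal K$, (1) now yields

$$\|v+k\|\ge\ell(v+k)\ge\gamma\|k\|-\tfrac\gamma2\|v\|\ge\tfrac\gamma2\|v\|-\gamma\|v+k\|.$$

Hence $\|v+k\|\ge\frac\gamma4\|v\|$. ■

## 3 Lower bounds

Our examples are boxes with edges of many different lengths. Tilting a short edge is a small perturbation, so a stable point cannot move far enough to reach the better end of that edge. We tilt one edge at each scale, always against the current point, until the improvements left unused add up to a dominating direction.

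Let $T_n$ be the set of sequences of signs $\pm1$ of lengths $0,\dots,n-1$. We denote by $|s|$ the length of $s$ and by $\sigma|j$ the first $j$ terms of $\sigma$.

**Definition 3.1** *Let $\nu_1,\dots,\nu_n>0$. A* $(\nu,D)$-tree *consists of vectors $e\in\mathcal K$ and $v_s\in Y$, $s\in T_n$, all of norm at most $D$, such that*

$$\max_s|c_s|\le\Big\|\sum_sc_sv_s+ce\Big\|\quad\text{for all real }c_s,\ c,\tag{2}$$

$$\sum_{j=1}^n\nu_j\sigma_jv_{\sigma|(j-1)}\in e-\mathcal K\quad\text{for all }\sigma\in\{-1,1\}^n.\tag{3}$$

**Proposition 3.1** *Let $L>0$, and let $t_1>\dots>t_n>0$ satisfy $\omega(t_{j+1})=\omega(t_j)/4$. Assume that a $(\nu,D)$-tree exists and that*

$$\sum_{j=1}^n\nu_j\frac{t_j}{\omega(t_j)}\ge24DL.\tag{4}$$

*Then there is a 1-Lipschitz family of polytopes $Z(u)$, $0\le u\le t_1$, which has no $\omega$-stable part with constant $L$. Moreover, $Z(0)=Z(t_1)$ and $Z(u)\subset RB$, where $R=6DL\omega(t_1)+t_1$.*

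**Proof.** By concavity, $t_{j+1}\le t_j/4$. Put $a_j=3L\omega(t_j)$ and $\lambda_j=t_j/(8Da_j)$. Condition (4) says that $\sum_j\nu_j\lambda_j\ge1$. For $\theta\in\mathbb R^{T_n}$ let

$$Z_\theta=\Big\{\sum_{s\in T_n}c_s(v_s-\theta_se):\ |c_s|\le a_{|s|+1}\Big\}.$$

By (2), the coefficient $c_s(\cdot)$ of $v_s$ is a well-defined functional of norm at most 1 on the span of the tree, and $c_s(e)=0$.

To a sign sequence $\sigma$ of length $j\le n$ assign the vector $\theta^\sigma$ with entries $\sigma_i\lambda_i$ at the nodes $\sigma|(i-1)$, $1\le i\le j$, and zeros elsewhere. Make a depth-first tour of the binary tree of these sequences, starting and ending at the root. Cross each edge between levels $j-1$ and $j$ in time $t_j/8$, interpolating $\theta$ linearly, and put $Z(u)=Z_{\theta(u)}$. Along such an edge a single entry of $\theta$ changes by $\lambda_j$. Since $Da_j\lambda_j=t_j/8$, the family is 1-Lipschitz.

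The tour below a node of level $j-1$ takes time

$$\sum_{i\ge j}2\cdot2^{i-j+1}\,\frac{t_i}{8}\le t_j.$$

In particular the whole tour ends by time $t_1$, and we keep the family constant afterwards. If $u_\sigma$ is the time of the first visit to $\sigma$, then $|u_{\sigma|j}-u_{\sigma|(j-1)}|\le t_j$. The points of $Z(0)$ have norm at most $\sum_j2^{j-1}a_jD\le6DL\omega(t_1)$, which gives $Z(u)\subset RB$.

Suppose that $P$ is an $\omega$-stable part with constant $L$. Take $\alpha_0\in P(0)$. Given $\sigma|(j-1)$ and $\alpha_{j-1}\in P(u_{\sigma|(j-1)})$, choose the sign $\sigma_j$ so that

$$\sigma_j\,c_{\sigma|(j-1)}(\alpha_{j-1})\le0.$$

Then choose $\alpha_j\in P(u_{\sigma|j})$ with $\|\alpha_j-\alpha_{j-1}\|\le2L\omega(t_j)$. After $n$ steps we have, for each $j$,

$$\sigma_j\,c_{\sigma|(j-1)}(\alpha_n)\le\|\alpha_n-\alpha_{j-1}\|\le\tfrac83L\omega(t_j)<a_j.$$

Therefore $\alpha_n+\varepsilon z\in Z(u_\sigma)$ for small $\varepsilon>0$, where

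$$z=\sum_{j=1}^n\nu_j\sigma_j\big(v_{\sigma|(j-1)}-\sigma_j\lambda_je\big).$$

By (3), $z\in(1-\sum_j\nu_j\lambda_j)e-\mathcal K\subset-\mathcal K$, and by (2), $z\ne0$. This contradicts the efficiency of $\alpha_n$. ■

The space $Y$ *contains $\ell_q^N$ uniformly* if there is $C$ such that, for each $N$, some $x_1,\dots,x_N\in Y$ satisfy $\|c\|_q\le\|\sum_l c_lx_l\|\le C\|c\|_q$ for all $c\in\mathbb R^N$. By Dvoretzky's theorem [12], this holds with $q=2$ whenever $\dim Y=\infty$.

A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. We use the following theorem of James [15] (see also [16]). If a Banach space is not superreflexive, then for each $N$ there are vectors $x_1,\dots,x_N$ and functionals $f_1,\dots,f_N$, all of norm at most 1, with

$$f_i(x_l)=\tfrac12\ \text{ for } l\le i,\qquad f_i(x_l)=0\ \text{ for } l>i.\tag{5}$$

Building trees from such sequences is a classical idea, see [10, 15].

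**Theorem 3.1** *Assume that one of the following holds:*

*(i) $\operatorname{int}\mathcal K\ne\emptyset$, $Y$ contains $\ell_q^N$ uniformly for some $2\le q<\infty$, and $r=q/(q-1)$;*

*(ii) $\operatorname{int}\mathcal K\ne\emptyset$, $Y$ is not superreflexive, and $r=1$;*

*(iii) $Y$ is an infinite-dimensional $L_1$ space, $\mathcal K$ is its nonnegative cone, and $r=1$.*

*If $I_r(\omega)=\infty$, then there is a 1-Lipschitz family of polytopes $Z(u)\subset B$, $0\le u\le1$, which has no $\omega$-stable part, with any constant, on any interval $[0,u_0]$, $u_0>0$. In particular, $\omega$ is not attainable.*

**Proof.** We first construct $(\nu,D)$-trees with $D$ independent of $n$ and $\nu$. In case (i) we allow any positive weights with $\|\nu\|_q=1$. In cases (ii) and (iii) all weights equal 1.

In cases (i) and (ii) fix $e_0$ with $e_0+B\subset\mathcal K$ and a closed linear hyperplane $H$ not containing $e_0$. Let $\pi$ be the projection onto $H$ along $e_0$. It suffices to find $w_s\in H$ such that, with a fixed $C$,

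$$\|w_s\|\le C,\qquad\max_s|c_s|\le C\Big\|\sum_sc_sw_s\Big\|,\qquad\Big\|\sum_j\nu_j\sigma_jw_{\sigma|(j-1)}\Big\|\le C.\tag{6}$$

Indeed, $v_s=C\|\pi\|w_s$ and $e=C^2\|\pi\|e_0$ then satisfy (2) and (3).

In case (i), $H$ also contains $\ell_q^N$ uniformly: group the vectors $x_l$ in pairs, and take from each pair an $\ell_q$-normalized combination lying in $H$. Distinct vectors of such a system satisfy (6).

In case (ii), $H$ is not superreflexive. Take (5) in $H$ with $N=2^n$. Split $\{1,\dots,N\}$ into dyadic intervals $J_s$, where $J_{s,-1}$ and $J_{s,1}$ are the halves of $J_s$. Let $\bar x_s$ be the mean of the $x_l$ with $l\in J_s$, and put

$$w_s=\tfrac12(\bar x_{s,-1}-\bar x_{s,1}).$$

Then $\|w_s\|\le1$ and $\sigma_jw_{\sigma|(j-1)}=\bar x_{\sigma|(j-1)}-\bar x_{\sigma|j}$, so

$$\sum_j\sigma_jw_{\sigma|(j-1)}=\bar x_\emptyset-\bar x_\sigma.\tag{7}$$

With $f_0=0$, the functional $2(f_b-f_a)$ equals 1 at $x_l$ for $a<l\le b$ and vanishes at the other $x_l$. Hence there is a functional $h_s$ of norm at most 8 whose value at $x_l$ is $1$ for $l\in J_{s,-1}$, $-1$ for $l\in J_{s,1}$, and $0$ otherwise. By orthogonality of the Haar functions, $h_s(w_s)=1$ and $h_s(w_{s'})=0$ for $s'\ne s$. Thus (6) holds with $C=8$.

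In case (iii), apply the same formulas to disjointly supported nonnegative unit vectors $x_l$, and take $v_s=w_s$ and $e=\bar x_\emptyset$. On the span of the $x_l$ the functionals $h_s$ now have norm 1, and they vanish at $e$. This gives (2), while (7) gives (3). Here $D=1$.

For large $j$ define $t_j$ by $\omega(t_j)=4^{-j}$, and put $\delta_j=t_j/\omega(t_j)$. Since

$$\int_{t_{j+1}}^{t_j}\frac{t^{r-1}}{\omega(t)^r}\,dt\le4^r\delta_j^r,$$

we have $\sum_j\delta_j^r=\infty$. On any finite block of consecutive indices the weights can be chosen so that $\sum\nu_j\delta_j=(\sum\delta_j^r)^{1/r}$. For each $L=1,2,\dots$ choose a block which starts so late that $R\le2^{-L}/3$ in Proposition 3.1, and which is so long that (4) holds.

Divide $[2^{-L},2^{1-L}]$ into three equal parts. On the first, dilate $\{0\}$ linearly to the initial polytope of Proposition 3.1. On the second, run the family of that proposition and then stay constant. On the third, contract back to $\{0\}$. Put $Z(0)=\{0\}$. The resulting family is 1-Lipschitz. A stable part on $[0,u_0]$ would contradict Proposition 3.1 for all large $L$. ■

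**Remark 3.1** By Proposition 2.1(i), all efficient points of each $Z(u)$ are sharp with a constant depending only on $u$. The domination property holds by compactness. So [7, Theorem 4.1] makes the efficient set lower Lipschitz at every single parameter. Of the hypotheses of the two-sided estimate in [7], only the common constant is missing.

## 4 Continuity of efficient points

We call $Y$ *$q$-uniformly convex*, $2\le q<\infty$, if the $q$-th power $\varphi$ of some equivalent norm satisfies

$$\varphi\Big(\frac{a+b}2\Big)\le\frac{\varphi(a)+\varphi(b)}2-\frac12\|a-b\|^q\quad\text{for all }a,b\in Y.\tag{8}$$

Any positive constant in the last term can be changed to $1/2$ by rescaling that norm. For $1<p<\infty$ the space $L_p$ has this property with $q=\max\{2,p\}$, see [4]. By Pisier's theorem [16], every superreflexive space has it for some $q$.

We use Ekeland's principle [13] in the following form. If $F$ is continuous and bounded below on $B$, $s>0$ and $x\in B$, then some $z\in B$ satisfies

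$$F(z)+s\|z-x\|\le F(x),\qquad F(y)\ge F(z)-s\|y-z\|\quad\text{for all }y\in B.$$

The next proposition is a stable version of this principle for convex functions. Its part (b) uses chains of penalties, an idea due to Borwein and Preiss [8]. Geometrically growing weights also occur in the recursive regularization of [1]. What makes the chains stable here is condition (11), which can be restored at all scales by one short move.

Let $\mathcal G$ be the set of continuous convex functions $g:B\to[0,1]$.

**Proposition 4.1** *Assume that $I_r(\omega)<\infty$, where either*

*(a) $r=1$, or*

*(b) $Y$ is $q$-uniformly convex and $r=q/(q-1)$.*

*Then there is $C$ such that for each $\eta\in(0,1]$ there exist nonempty sets $Q(g)\subset B$, $g\in\mathcal G$, with the following properties:*

*(i) $Q(g)$ contains all minimizers of $g$;*

*(ii) $g(y)\ge g(x)-\eta\|y-x\|$ for $x\in Q(g)$ and $y\in B$;*

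*(iii) $d_H(Q(g),Q(\hat g))\le\frac C\eta\,\omega(\|g-\hat g\|_\infty)$ for $g,\hat g\in\mathcal G$.*

*In case (a), $C$ depends only on $\omega$.*

**Proof.** In this proof $t_j=2^{2-j}$ for $j\ge1$. The assumption gives $N_\omega:=\sum_j(t_j/\omega(t_j))^r<\infty$. Put $\delta_j=\kappa t_j/\omega(t_j)$, where $\kappa$ will be a fixed multiple of $\eta$. The sequence $(\delta_j)$ is nonincreasing.

Let $\varepsilon=\|g-\hat g\|_\infty>0$. If $\varepsilon>1/8$, then (iii) follows from $\operatorname{diam}B\le16\,\omega(\varepsilon)/\omega(1)$. Otherwise choose $J\ge1$ with $16\varepsilon\le t_J<32\varepsilon$. Since $\omega(t_J)\le32\,\omega(\varepsilon)$, it suffices by symmetry to prove that

$$d(x,Q(\hat g))\le2t_J/\delta_J=2\omega(t_J)/\kappa\quad\text{for }x\in Q(g).\tag{9}$$

**Case (a).** Take $\kappa=\eta/N_\omega$, $\eta_1=0$ and $\eta_{j+1}=\eta_j+\delta_j$. Then $\eta_j\to\eta$. Define

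$$\rho_g(x,s)=\sup_{y\in B}\{g(x)-g(y)-s\|x-y\|\},$$

$$Q(g)=\{x\in B:\ \rho_g(x,\eta_j)\le t_j\text{ for all }j\}.$$

The function $\rho_g$ is nonnegative, and it is convex and nonincreasing in $s$. It satisfies

$$\rho_g(x',s)\le\rho_g(x,s)+g(x')-g(x)+s\|x'-x\|,\tag{10}$$

so it is continuous in $x$. Property (i) is clear, and (ii) follows by letting $j\to\infty$. We always have $\rho_g(x,0)\le1<t_1$, and Ekeland's principle gives a point with $\rho_g(x,\eta_2)=0$. Hence $Q(g)\ne\emptyset$.

Let $x\in Q(g)$, write $\rho=\rho_{\hat g}$, and put

$$F(z)=\max\Big\{0,\ \max_{j\le J}\big(\rho(z,\eta_j)-t_j\big)\Big\}.$$

Then $F(x)\le2\varepsilon$. Ekeland's principle with $s=\delta_J/2$ gives $z$ with $\|z-x\|\le4\varepsilon/\delta_J\le t_J/\delta_J$ and $F(\cdot)\ge F(z)-\frac{\delta_J}2\|\cdot-z\|$.

We claim that $F(z)=0$. If not, let $j$ be the largest index at which the maximum defining $F(z)$ is attained. Then $j\ge2$, and convexity in $s$ gives

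$$\rho(z,\eta_j+\delta_{j-1})\ge2\rho(z,\eta_j)-\rho(z,\eta_{j-1})\ge2(t_j+F(z))-(t_{j-1}+F(z))>0.$$

So some $y\ne z$ satisfies $\hat g(y)<\hat g(z)-(\eta_j+\delta_{j-1})\|y-z\|$. By convexity, so does every $z'\in(z,y]$. Apply (10) to the indices at most $j$, and continuity to the remaining terms of $F$. For $z'$ close to $z$ this gives $F(z')\le F(z)-\delta_J\|z'-z\|$, contrary to the choice of $z$.

Now apply Ekeland's principle to $\hat g$ at $z$ with $s=\eta_{J+1}$, obtaining $x'$. For $j>J$ we have $\rho(x',\eta_j)=0$. For $j\le J$, (10) gives

$$0\le\rho(x',\eta_j)\le t_j-\delta_J\|x'-z\|.$$

Thus $x'\in Q(\hat g)$ and $\|x'-z\|\le t_J/\delta_J$. This proves (9).

**Case (b).** Put $b_1=\delta_1^r$ and $b_{j+1}=\max\{\frac23b_j,\delta_{j+1}^r\}$. This sequence is nonincreasing, and $b:=\sum_jb_j\le3\kappa^rN_\omega$. Let $M_0=0$, $M_j=b_j/t_j$ and $\mu_j=M_j-M_{j-1}>0$.

*Definition of $Q(g)$.* A *chain* is a sequence $y_1,\dots,y_n\in B$ with $n\ge1$. Given a chain, put

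$$S_j(x)=\sum_{i\le j}\mu_i(y_i-x),\qquad G_0=g,\qquad G_j=g+\frac{\varphi\circ S_j}{M_j}+c_j.$$

The constants $c_j$ are determined by $G_j(y_j)=G_{j-1}(y_j)$, and they do not depend on $g$. The functions $G_j$ are convex on $B$.

We have $G_j\ge G_{j-1}$. For $j=1$ this holds because $c_1=0$. For $j\ge2$ put $a=S_j(y_j)=S_{j-1}(y_j)$ and $w=y_j-x$. Then

$$G_j(x)-G_{j-1}(x)=\frac{\varphi(a+M_jw)-\varphi(a)}{M_j}-\frac{\varphi(a+M_{j-1}w)-\varphi(a)}{M_{j-1}}\ge0$$

by convexity. The same difference equals

$$\frac{\varphi(S_j(x))}{M_j}+\Big(\frac1{M_{j-1}}-\frac1{M_j}\Big)\varphi(S_{j-1}(y_j))-\frac{\varphi(S_{j-1}(x))}{M_{j-1}}.$$

As a function of $y_j$ it is therefore convex, nonnegative, and zero at $y_j=x$. This is also true for $j=1$. Consequently:

$(*)$ *moving $y_j$ along the segment towards $x$ does not increase $G_j(x)$.*

Let $m_j=\inf_BG_j$. By (8) and completeness, $G_n$ has a unique minimizer, which we call the *end* of the chain. The chain is *admissible for $g$* if

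$$\max\{G_{j-1}(y_j),m_n\}+m_n-2m_{j-1}\le t_j\quad\text{for }1\le j\le n.\tag{11}$$

Let $Q(g)$ be the set of ends of admissible chains.

Every chain of length 1 is admissible, because $m_1\le g(y_1)\le1$ and $t_1=2$. If $y_1$ minimizes $g$, the end of this chain is $y_1$. So $Q(g)$ is nonempty and (i) holds. Appending the end to an admissible chain preserves the end, the minimal value and admissibility. Hence admissible chains can be made as long as we wish.

*Proof of (ii).* Let $x$ be the end of an admissible chain. By the sum rule there is $\xi\in\partial\varphi(S_n(x))$ with $g(y)\ge g(x)+\xi(y-x)$ on $B$. The convex function $\chi=\varphi-\xi$ attains its minimum over $Y$ at $S_n(x)$. Since $S_j(y_j)-S_j(x)=M_j(x-y_j)$, we have

$$\chi(S_j(y_j))-\chi(S_j(x))\le M_j\big(G_j(y_j)-G_j(x)\big)\le M_j\big(G_{j-1}(y_j)-m_{j-1}\big)\le M_jt_j.$$

The last step uses (11) and $m_n\ge m_{j-1}$. Moreover, with $S_0=0$,

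$$S_{j-1}(x)=\frac{\mu_j}{M_j}S_j(y_j)+\frac{M_{j-1}}{M_j}S_j(x).$$

Convexity of $\chi$ now gives $\chi(S_{j-1}(x))-\chi(S_j(x))\le\mu_jt_j\le b_j$. Summing over $j$, we obtain $-\min\chi\le b$, that is,

$$\xi(a)\le\varphi(a)+b\quad\text{for all }a\in Y.$$

Let $\varphi\le C_0\|\cdot\|^q$. Taking $\|a\|=b^{1/q}$, we get $\|\xi\|\le(1+C_0)b^{1/r}$. So (ii) holds with $\kappa=\eta\,(1+C_0)^{-1}(3N_\omega)^{-1/r}$.

*Proof of (9).* Let $x$ be the end of a chain of length $n\ge J+1$ which is admissible for $g$. Let $\hat G_j$ and $\hat m_j$ refer to the same chain and to $\hat g$, and put $V=\hat G_n(x)$. Since $\|\hat G_j-G_j\|_\infty\le\varepsilon$,

$$\max\{\hat G_{j-1}(y_j),V\}+V-2\hat m_{j-1}\le t_j+4\varepsilon\quad\text{for }1\le j\le n.\tag{12}$$

Truncate the chain to $y_1,\dots,y_J$. Deform it continuously by moving $y_J$ to $x$ along a segment, then $y_{J-1}$, and so on. The intermediate chains have the form

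$$(y_1,\dots,y_{k-1},\tilde y_k,x,\dots,x),\qquad\tilde y_k\in[y_k,x].$$

Tildes will refer to the deformed chain and to $\hat g$. By $(*)$,

$$\tilde G_J(x)=\tilde G_k(x)\le\hat G_k(x)\le V.$$

The number $\Delta=\tilde G_J(x)-\tilde m_J$ varies continuously, since $\varphi$ is Lipschitz on bounded sets. Initially $\Delta\le V-\hat m_J\le t_J$, by (12) with $j=J+1$.

Stop at the first chain for which $\Delta\ge4\varepsilon$. If there is none, stop at $(x,\dots,x)$ and put $k=0$. If we stop at the initial chain, put $k=J$; in all other cases $\Delta\le4\varepsilon$. Thus $\Delta\le t_J$ in every case. Let $x'$ be the end of the chain obtained. By (8), $M_J^{q-1}\|x-x'\|^q\le\Delta$, whence

$$\|x-x'\|\le t_Jb_J^{-1/r}\le t_J/\delta_J.$$

It remains to verify (11) for this chain and $\hat g$.

First let $1\le j\le k$. Then $\Delta\ge4\varepsilon$, so $\tilde m_J\le V-4\varepsilon$. Also $\tilde G_{j-1}=\hat G_{j-1}$. By convexity and $\hat G_{j-1}(x)\le V$,

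$$\hat G_{j-1}(\tilde y_j)\le\max\{\hat G_{j-1}(y_j),V\}.$$

So (12) implies (11).

Now let $k<j\le J$. Then $\Delta\le4\varepsilon$ and $\tilde y_j=\dots=\tilde y_J=x$. Hence $\tilde G_{j-1}(x)=\tilde G_J(x)\ge\tilde m_J$, and the left side of (11) is at most $2(\tilde G_{j-1}(x)-\tilde m_{j-1})$. For $j=1$ this is at most $2=t_1$.

For $j\ge2$ take $y\in B$, and put $\lambda=M_{j-1}/M_J$ and $z=x+\lambda(y-x)$. Then $\tilde S_J(z)=\tilde S_{j-1}(y)$, and convexity of $\hat g$ gives

$$-\Delta\le\tilde G_J(z)-\tilde G_J(x)\le\lambda\big(\tilde G_{j-1}(y)-\tilde G_{j-1}(x)\big).$$

Therefore

$$2\big(\tilde G_{j-1}(x)-\tilde m_{j-1}\big)\le\frac{8\varepsilon M_J}{M_{j-1}}\le\frac{b_J}{2M_{j-1}}\le\frac{b_{j-1}}{2M_{j-1}}=t_j.$$

Thus $x'\in Q(\hat g)$, which proves (9). ■

**Theorem 4.1** *Assume that*

*(i) $\mathcal K$ has a bounded base,*

*(ii) either $I_1(\omega)<\infty$, or $Y$ is $q$-uniformly convex and $I_{q/(q-1)}(\omega)<\infty$.*

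*Then for each $\tau\in(0,1]$ there are nonempty sets $P(Z)$, $Z\in\mathcal Z$, such that*

$$E_\tau(Z)\subset P(Z)\subset E_{\gamma_0\tau/8}(Z),\qquad d_H(P(Z),P(Z'))\le\frac{24C}{\gamma_0\tau}\,\omega(d_H(Z,Z')),$$

*where $C$ is the constant of Proposition 4.1. In particular, $\omega$ is attainable.*

**Proof.** Put $\gamma=\gamma_0\tau/2$ and take $Q$ from Proposition 4.1 with $\eta=\gamma/12$. Define

$$g_{Z,\ell}(y)=\tfrac16\big(1+\ell(y)+2d(y,Z+\mathcal K)\big),\qquad P(Z)=\bigcup_{\ell\in\Lambda_\gamma}Q(g_{Z,\ell}).$$

The functions $g_{Z,\ell}$ belong to $\mathcal G$, and $P(Z)\ne\emptyset$ because $\ell_0\in\Lambda_\gamma$.

By Proposition 2.1(ii), each point of $E_\tau(Z)$ minimizes some $\ell\in\Lambda_\gamma$ over $Z+\mathcal K$. It then minimizes $g_{Z,\ell}$, so it lies in $P(Z)$. By Proposition 4.1(ii), each $x\in Q(g_{Z,\ell})$ satisfies (1), so $x\in E_{\gamma/4}(Z)$.

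Finally, $\|g_{Z,\ell}-g_{Z',\ell}\|_\infty\le d_H(Z,Z')$ for each $\ell$, and the estimate of Proposition 4.1(iii) passes to the unions. ■

**Corollary 4.1** *Let $\dim Y=\infty$, and let $\mathcal K$ have a bounded base and nonempty interior.*

*(i) Every attainable modulus satisfies $I_2(\omega)<\infty$. In particular, neither $t$ nor $t\sqrt{\log(1/t)}$ is attainable.*

*(ii) If $Y$ is an $L_p$ space with $1<p<\infty$, then $\omega$ is attainable if and only if $I_r(\omega)<\infty$ for $r=\min\{2,p/(p-1)\}$. The case $p=2$ covers Hilbert spaces.*

*(iii) If $Y$ is not superreflexive, then $\omega$ is attainable if and only if $\int_0^1dt/\omega(t)<\infty$.*

*(iv) The modulus $t\log(1/t)$ is attainable if and only if $Y$ is superreflexive.*

*The equivalence in (iii) also holds for the nonnegative cone of an infinite-dimensional $L_1$ space.*

**Proof.** Part (i) follows from Theorem 3.1(i) and Dvoretzky's theorem. In (ii), with $q=\max\{2,p\}$, the space is $q$-uniformly convex and contains $\ell_q^N$ uniformly, so Theorems 3.1 and 4.1 both apply. They also give (iii) and the last assertion, since the nonnegative cone of $L_1$ has a bounded base.

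For $\omega(t)=t\log(1/t)$ we have $I_1(\omega)=\infty$ and $I_r(\omega)<\infty$ for all $r>1$. So (iv) follows from (iii), Theorem 4.1 and Pisier's theorem. ■

**Remark 4.1** For a general superreflexive space the exponents in Theorems 3.1 and 4.1 need not agree, and we do not determine the exact threshold there. The results also have no counterpart for solution sets. If $f(x)=x_2$ is minimized over the segment with ends $\pm(1,u)$, the solution is unique for $u\ne0$ and jumps when $u$ changes sign.

## 5 Linear multicriteria problems

Let $\mathbb R^k$ carry the sum norm and the cone $\mathbb R^k_+$. If $f$ is linear and the sets $A(u)$ are polytopes, then the outcome sets are polytopes. Every family of polytopes arises in this way.

A minimizer $\alpha$ of the sum of the criteria is always sharp with constant $1/2$. Indeed, for $v\in Z-\alpha$ we have $\sum_iv_i\ge0$, so $d(v,-\mathbb R^k_+)=\sum_i\max\{v_i,0\}\ge\|v\|/2$. Nevertheless, no Lipschitz estimate independent of $k$ is possible, even for a part of the efficient set.

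**Theorem 5.1** *Let $\mathbb R^k$ be normed and ordered as above.*

*(i) For $k=2^n$, $n\ge1$, there is a 1-Lipschitz one-parameter family of polytopes in the unit ball of $\mathbb R^k$ such that every Lipschitz family of nonempty parts of their efficient sets has constant greater than $\frac1{24}\log_2k$.*

*(ii) A modulus $\omega$ satisfies $\int_0^1dt/\omega(t)<\infty$ if and only if there is $L$ such that, for all $k$, every 1-Lipschitz one-parameter family of polytopes in the unit ball of $\mathbb R^k$ has an $\omega$-stable part with constant $L$.*

**Proof.** The tree constructed in case (iii) of Theorem 3.1 can be taken in $\mathbb R^{2^n}$. It has $D=1$ and $\nu_j=1$.

(i) Apply Proposition 3.1 with $\omega(t)=t$, $L=n/24$, and $t_1$ so small that $R\le1$.

(ii) If the integral converges, apply Theorem 4.1 with $\ell_0(y)=\sum_iy_i$ and $\gamma_0=\tau=1$. By Proposition 4.1(a), the constant depends only on $\omega$.

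If the integral diverges, let $L$ be given. As in the proof of Theorem 3.1, choose a block of $n$ scales for which (4) holds and $R\le1$. Proposition 3.1 gives a family in the unit ball of $\mathbb R^{2^n}$ which has no $\omega$-stable part with constant $L$. ■
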